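\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{problem}{Problem}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ee}{\mathbf{e}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\allowdisplaybreaks

\title{\bf Feasible and infeasible harmonics\\ in the design of Marx generators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the lossless $n$-stage ladder model of a Marx generator, with
identical storage capacitors and inductors and with adjustable parasitic
capacitors. Galeani, Henrion, Jacquemard and Zaccarian proved that all the
stored energy reaches the load if $n$ distinct even harmonics can be assigned
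to the circuit. They conjectured that the assignment has a real solution, on
the evidence of computations with the harmonics $2,4,\ldots,2n$. We first turn
their sufficient condition into a characterization of all exact designs, which
shows that it is necessary when the transfer time is the shortest possible.
Then we disprove the conjecture: the harmonics $2,4,\ldots,2n$ cannot be
assigned for any $n\geq 35$, and for all sufficiently large $n$ no set of even
harmonics bounded by $2.001\,n$ can be assigned. Finally, we show that the
design problem is nevertheless solvable in the shortest time for every $n$,
with explicit even harmonics of size $O(n^3)$.
\end{abstract}

\section{Introduction}
\label{sec:intro}

A Marx generator produces a high voltage pulse by charging several capacitors
in parallel and discharging them in series. In a compact generator the
capacitances between the stages and the ground take part in the discharge, and
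in general they retain some of the energy intended for the load. Buchenauer
\cite{Buc10} observed that this loss disappears when these capacitances are
tuned so that the higher modes of the resulting $LC$ ladder are even harmonics
of its fundamental mode. The tuning was formulated as a structured feedback
problem in \cite{Zac09}.

The work closest to this paper is that of Galeani, Henrion, Jacquemard and
Zaccarian \cite{GHJZ}. Their main theorem says that a positive diagonal matrix
$F$ gives complete energy transfer whenever $BF$ has eigenvalues
$\alpha_j^2-1$, where $B$ is a fixed tridiagonal matrix and
$\alpha_1,\ldots,\alpha_n$ are distinct positive even integers. The theorem
does not say whether such an $F$ exists, or whether other designs are
possible. For the standard choice $\alpha_j=2j$, all real solutions are
computed in \cite{GHJZ} for $n\leq 6$ (there are $1,2,2,4,4,12$ of them), and
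approximate solutions are reported for $n=7,8$. On this basis it is
conjectured there that, for every $n$, there are finitely many complex
solutions and at least one real solution.

Finding $F$ is a multiplicative inverse eigenvalue problem. By a theorem of
Friedland \cite{Fri77} (see also \cite{RW}), if all principal minors of an
$n\times n$ matrix are nonzero, then every spectrum is attained by exactly
$n!$ complex diagonal multipliers, counted with multiplicity. Since $B$ is
positive definite, this already gives the finiteness part of the conjecture,
but it says nothing about real solutions.

The real problem amounts to prescribing both the spectrum and one eigenvector
of a Jacobi matrix. Kay \cite{Kay} considered that problem for spin chains. He
gave an unsolvable instance of size five, and he obtained accurate
approximate solutions by rounding the spectrum of a reference chain, following
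Karbach and Stolze \cite{KS}. We borrow this rounding idea. In mechanical
terms, the masses of a mass--spring chain are given and only its springs can
be tuned. When the masses can be tuned too, equally spaced frequencies are
attainable for every length \cite{VS}. We show that for the Marx ladder the
answer depends on the length.

The paper has three contributions. A) A necessary and sufficient condition for
complete transfer at an arbitrary time (Theorem~\ref{th:char}). This step is
elementary, and it turns statements on the eigenvalue assignment into
statements on the circuit. B) A disproof of the existence conjecture for every
$n\geq35$, together with a proof that for large $n$ a fixed proportion of the
even harmonics has to be skipped (Theorem~\ref{th:no}). C) An exact design for
every $n$, with even harmonics of size $O(n^3)$ (Theorem~\ref{th:yes}). The
results are stated in Section~\ref{sec:design} and proved in
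Section~\ref{sec:proofs}. Section~\ref{sec:concl} lists what remains open.

{\bf Notation}: $\sigma(\cdot)$ is the spectrum, $\jmath$ is the imaginary
unit and $\one$ is the vector of ones. For $x\in\RR^n$, $\|x\|$ and $\|x\|_1$
are the Euclidean norm and the $1$-norm, and $x_S=\prod_{k\in S}x_k$ for
$S\subseteq\{1,\ldots,n\}$.

\section{Marx generator design}
\label{sec:design}

\subsection{Circuit equations and problem statement}

We use the model of \cite[\S 5.1]{GHJZ}. Stage $k$ has a series branch, with a
storage capacitor $c$ (voltage $v_k$) and an inductor $\ell$ (current $i_k$),
and a parasitic capacitor $c_k$ to the ground (voltage $v_{ck}$). The ladder
ends with an inductor $n\ell$ (current $i_L$) and a load capacitor $c/n$
(voltage $v_L=nv_{n+1}$). With the conventions $v_{c0}=0$ and $i_{n+1}=-i_L$,
the equations are, for $k=1,\ldots,n$,
\begin{equation}
\label{eq:circuit}
\begin{gathered}
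c\dot v_k=i_k,\qquad
\ell\,\frac{di_k}{dt}=v_{ck}-v_{c(k-1)}-v_k,\qquad
c_k\dot v_{ck}=i_{k+1}-i_k,\\
c\dot v_{n+1}=i_L,\qquad
n\ell\,\frac{di_L}{dt}=v_{cn}-nv_{n+1}.
\end{gathered}
\end{equation}

\begin{problem}
\label{prob}
Let $n\geq1$ and $c,\ell>0$ be given. Suppose that
$v_1(0)=\cdots=v_n(0)=v_\circ\neq0$ and that all other voltages and all
currents vanish at $t=0$. Find $c_1,\ldots,c_n>0$ and $T>0$ such that $v_L$ is
the only nonzero voltage or current at $t=T$.
\end{problem}

\subsection{Solvability of the structured eigenvalue assignment}

Let $B\in\RR^{n\times n}$ be the symmetric tridiagonal matrix with diagonal
$(2,\ldots,2,1+1/n)$ and off-diagonal entries $-1$. Put
$F=\diag(f_1,\ldots,f_n)$ with $f_k=c/c_k$. The assignment problem of
\cite{GHJZ} is
\begin{equation}
\label{eq:assign}
\sigma(BF)=\{\alpha_1^2-1,\ldots,\alpha_n^2-1\},
\qquad 1<\alpha_1<\cdots<\alpha_n .
\end{equation}
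The matrix $BF$ is similar to $B^{1/2}FB^{1/2}$, which is congruent to $F$.
Hence every real diagonal solution of \eqref{eq:assign} is positive, as noted
in \cite[Lemma~1]{GHJZ}. Conversely, every positive diagonal $F$ satisfies
\eqref{eq:assign} for unique real numbers $\alpha_j$ (see
Section~\ref{sec:modal}), which we call its \emph{harmonics}.

\begin{theorem}
\label{th:char}
Positive values $c_1,\ldots,c_n$ and $T$ solve Problem~\ref{prob} if and only
if there is an odd integer $m\geq1$ such that $T=m\pi\sqrt{\ell c}$ and
$m\alpha_1,\ldots,m\alpha_n$ are even integers. In that case
$v_L(T)=nv_\circ$.
\end{theorem}

The ``if'' part with $m=1$ is \cite[Theorem~1]{GHJZ}.\footnote{The time is
printed as $\pi/\sqrt{\ell c}$ in the arXiv version, but the proof there uses
$T=\pi\sqrt{\ell c}$.} Theorem~\ref{th:char} shows that $\pi\sqrt{\ell c}$ is
a lower bound on the transfer time, and that it is attained exactly when the
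harmonics are even integers. The next two theorems, which are our main
results, concern the even integers that can occur.

\begin{theorem}
\label{th:no}
\begin{enumerate}
\item[(i)] If $n\geq35$, then \eqref{eq:assign} has no real diagonal solution
for $\alpha=(2,4,\ldots,2n)$.
\item[(ii)] There is $n_0$ such that, for $n\geq n_0$, \eqref{eq:assign} has
no real diagonal solution for any even integers
$\alpha_1<\cdots<\alpha_n\leq 2.001\,n$.
\end{enumerate}
\end{theorem}

The reason is a conflict between the two ends of the ladder. With tightly
packed even harmonics, a disturbance of the first stages must arrive at the
load as a narrow spike. The load loop has $n$ times the inductance of a stage,
and a ladder whose frequencies are all at most about $2n$ cannot drive it that
fast. The proof makes both facts quantitative.

\begin{theorem}
\label{th:yes}
Let $n\geq1$, let $0<\mu_1<\cdots<\mu_n<4$ be the eigenvalues of $B$, and let
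$A\geq10^6n^3$. For any real numbers $\alpha_j$ with
$|\alpha_j-A\sqrt{\mu_j}|\leq1$, problem \eqref{eq:assign} has a solution
\[
F=A^2\big(I+\diag(x)\big)^{-1},\qquad x\in\RR^n,\quad
\|x\|\leq n^{-3/2}/100 .
\]
In particular, taking for $\alpha_j$ an even integer nearest to
$A\sqrt{\mu_j}$ solves Problem~\ref{prob} with $T=\pi\sqrt{\ell c}$.
\end{theorem}

For $n\geq2$ the vector $x$ is the limit of the iteration \eqref{eq:iter}
below, whose error is at least halved at each step.

\begin{remark}
\label{rem:top}
Let $\alpha^*(n)$ be the least value of $\alpha_n$ among the solutions of
Problem~\ref{prob} with $T=\pi\sqrt{\ell c}$. The conjecture of \cite{GHJZ}
for the standard harmonics is that $\alpha^*(n)=2n$, and the computations
there confirm this for $n\leq6$. The theorems above give
$\alpha^*(n)\geq2n+2$ for $n\geq35$, $\alpha^*(n)>2.001\,n$ for $n\geq n_0$,
and $\alpha^*(n)\leq2\cdot10^6n^3+1$ for all $n$. The constants have not been
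optimized.
\end{remark}

\section{Modal description and proofs}
\label{sec:proofs}

We first reduce the circuit to a second order system and prove
Theorem~\ref{th:char} (Sections~\ref{sec:modal} and~\ref{sec:pf1}). Then we
derive constraints on its modes and prove Theorem~\ref{th:no}
(Sections~\ref{sec:nec} and~\ref{sec:pf2}). Finally we perturb the uniform
ladder and prove Theorem~\ref{th:yes} (Sections~\ref{sec:pert}
and~\ref{sec:pf3}).

\subsection{Modal description}
\label{sec:modal}

Define $\Delta:\RR^{n+1}\to\RR^n$ by $(\Delta y)_k=y_k-y_{k+1}$, and let
$D=\diag(1,\ldots,1,n)$ have size $n+1$. Then $B=\Delta D^{-1}\Delta^T$, so
$B$ is positive definite. Equip $\RR^{n+1}$ with the inner product
$\ip{y}{z}=y^TDz$, and let $\ee=(0,\ldots,0,1)^T$. For a positive diagonal $F$,
put $L=D^{-1}\Delta^TF\Delta$. This matrix is self-adjoint, and
\begin{equation}
\label{eq:form}
\ip{y}{Ly}=\sum_{k=1}^n f_k(y_k-y_{k+1})^2 .
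\end{equation}
Its kernel is spanned by $\one$, and its nonzero eigenvalues are those of
$\Delta D^{-1}\Delta^TF=BF$. Since $L$ is tridiagonal with nonzero
off-diagonal entries, an eigenvector with a given eigenvalue is determined by
its last entry. Thus the eigenvalues
\[
0=\lambda_0<\lambda_1<\cdots<\lambda_n,\qquad
\lambda_j=\alpha_j^2-1,\quad \alpha_0=1,
\]
are simple, and the orthonormal eigenvectors
$u_0=\one/\sqrt{2n},u_1,\ldots,u_n$ have nonzero last entries. As
$\ip{\ee}{\ee}=n$, the weights of the modes at the load satisfy
\[
b_j:=\frac{\ip{\ee}{u_j}^2}{n}>0,\qquad \sum_{j=0}^nb_j=1 .
\]

\subsection{Proof of Theorem~\ref{th:char}}
\label{sec:pf1}

Let $y=(v_1,\ldots,v_n,v_\circ-v_{n+1})^T$ and
$v_c=(v_{c1},\ldots,v_{cn})^T$. By \eqref{eq:circuit}, $c\dot y_k=i_k$ for
$k\leq n+1$, and $\dot v_c=-F\Delta\dot y$. Since $y(0)=v_\circ\one$ and
$v_c(0)=0$, we have $v_c=-F\Delta y$ at all times. The inductor equations
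become
\[
\ell c\,\ddot y=-(I+L)y+v_\circ\ee,\qquad y(0)=v_\circ\one,\quad\dot y(0)=0 .
\]
The projection of $\ee$ on $u_0$ is $\one/2$. Therefore
\begin{equation}
\label{eq:resp}
\frac{y(t\sqrt{\ell c})}{v_\circ}
=\frac{1+\cos t}{2}\,\one
+\sum_{j=1}^n\frac{1-\cos\alpha_jt}{\alpha_j^2}\,\ip{\ee}{u_j}\,u_j .
\end{equation}
The vector $v_c(T)$ vanishes exactly when $y(T)$ is a multiple of $\one$.
Hence the final state required in Problem~\ref{prob} is $y(T)=\dot y(T)=0$,
and then $v_L(T)=nv_\circ$. Put $t=T/\sqrt{\ell c}$. Because
$\ip{\ee}{u_j}\neq0$, formula \eqref{eq:resp} shows that $y(T)=0$ if and only
if $\cos t=-1$ and $\cos\alpha_jt=1$ for all $j\geq1$. These conditions also
give $\dot y(T)=0$. They say that $t=m\pi$ with $m$ odd and all $m\alpha_j$
even. \qed

\subsection{Necessary conditions on the modes}
\label{sec:nec}

The first two lemmas hold for every positive diagonal $F$. The first one
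bounds the weight that the fast modes can have at the load.

\begin{lemma}
\label{lem:load}
\begin{enumerate}
\item[(i)] If $p$ is a real polynomial of degree at most $k\leq n$ with
$p(0)=1$, then
\[
\sum_{j=1}^nb_j\big(1-p(\lambda_j)^2\big)\leq\frac{k}{n+k}.
\]
\item[(ii)] For every $s>0$,
\[
\sum_{j=1}^nb_j\frac{\lambda_j}{\lambda_j+s}
\leq\frac{\sqrt{\lambda_n}}{2n\sqrt s}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(i) The vector $y=p(L)\ee$ is supported on the last $k+1$ coordinates, whose
weights in $D$ add up to $n+k$. Moreover $\ip{\one}{y}=p(0)\ip{\one}{\ee}=n$.
The Cauchy--Schwarz inequality gives
\[
n^2\leq(n+k)\ip{y}{y}=(n+k)\,n\sum_{j=0}^nb_jp(\lambda_j)^2,
\]
which is the claim.

(ii) Let $\kappa=\sqrt{s/\lambda_n}$ and $q=(1-\kappa)/(1+\kappa)\in(-1,1)$.
Define $y,z\in\RR^{n+1}$ by $y_{n+1}=1$, $z_{n+1}=0$ and
\[
y_{n-i}=\frac{1+q}{2}\,q^{i},\qquad z_{n-i}=\frac{1-q}{2}\,(-q)^{i},
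\qquad i=0,\ldots,n-1 .
\]
The entries of $\Delta y$ and $\Delta z$ agree up to sign. By \eqref{eq:form}
and summation of geometric series,
\[
Z:=\ip{y}{Ly}+s\sum_{k=1}^ny_k^2
\leq\lambda_n\ip{z}{z}+s\sum_{k=1}^ny_k^2
\leq\frac{\lambda_n\kappa}{4}+\frac{s}{4\kappa}
=\frac{\sqrt{s\lambda_n}}{2}.
\]
By the Cauchy--Schwarz inequality,
\[
n^2=\ip{\ee}{y}^2\leq\ip{\ee}{(L+sI)^{-1}\ee}\,\ip{y}{(L+sI)y}
=n\sum_{j=0}^n\frac{b_j}{\lambda_j+s}\,(ns+Z).
\]
Hence $\sum_jb_j\lambda_j/(\lambda_j+s)\leq Z/(ns+Z)\leq Z/(ns)$.
\end{proof}

The second lemma expresses the fact that the first $k$ stages are far from the
load.

\begin{lemma}
\label{lem:far}
For $1\leq k\leq n$ there are real numbers
$\gamma_0=1,\gamma_1,\ldots,\gamma_n$ such that
$\sum_{j=0}^n\gamma_jp(\lambda_j)=0$ for every polynomial $p$ of degree at
most $n-k$, and
\begin{equation}
\label{eq:gamma}
\sum_{j=1}^n\frac{\gamma_j^2}{b_j}=\frac{4n}{k}-2 .
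\end{equation}
\end{lemma}

\begin{proof}
Let $\chi\in\RR^{n+1}$ be the indicator vector of $\{1,\ldots,k\}$, and put
$\gamma_j=\frac2k\ip{\chi}{u_j}\ip{\ee}{u_j}$. Then $\gamma_0=1$ and
$\sum_j\gamma_jp(\lambda_j)=\frac2k\ip{\chi}{p(L)\ee}$. This vanishes for
$\deg p\leq n-k$, because the two vectors have disjoint supports. The left
side of \eqref{eq:gamma} equals
$\frac{4n}{k^2}\sum_{j\geq1}\ip{\chi}{u_j}^2
=\frac{4n}{k^2}\big(k-\frac{k^2}{2n}\big)$.
\end{proof}

The third lemma is a quantitative form of Lorentz's theorem on incomplete
polynomials \cite{Lor}. We include a proof for completeness.

\begin{lemma}
\label{lem:lorentz}
Let $G$ be a polynomial of degree at most $N$, with a zero of order at least
$d$ at the origin and with $|G|\leq M$ on $[0,1]$. If $0<t\leq t_1<\pi/2$ and
$d\geq N\sin t_1$, then
\[
|G(\sin^2t)|\leq M\Big(\frac{\cos t_1}{\cos t}\Big)^{2(d/\sin t_1-N)} .
\]
\end{lemma}

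\begin{proof}
The function $u(\zeta)=1-(1+\zeta)^2\cos^2t_1/(4\zeta)$ maps the unit circle
into $[0,1]$. So the polynomial $\zeta^NG(u(\zeta))$ is bounded by $M$ on the
unit disc. Define $0\leq v<v_0$ by $\cosh v=\cos t/\cos t_1$ and
$\cosh v_0=1/\cos t_1$. Then $u(e^{-2v})=\sin^2t$, $u(e^{-2v_0})=0$ and
$\tanh v_0=\sin t_1$. We divide by the $d$-th power of the Blaschke factor
with zero $e^{-2v_0}$ and apply the maximum principle at $\zeta=e^{-2v}$:
\[
|G(\sin^2t)|\leq Me^{2Nv}\Big(\frac{\sinh(v_0-v)}{\sinh(v_0+v)}\Big)^{d}
=M\exp\Big(2Nv-d\int_{v_0-v}^{v_0+v}\coth s\,ds\Big).
\]
By convexity the integral is at least $2v\coth v_0=2v/\sin t_1$. The claim
follows from $e^v\geq\cosh v$.
\end{proof}

\subsection{Proof of Theorem~\ref{th:no}}
\label{sec:pf2}

Real solutions of \eqref{eq:assign} are positive, so the preceding lemmas
apply to them.

\medskip\noindent\emph{Proof of (i).}
Suppose that $n\geq35$ and $\lambda_j=4j^2-1$ for $j=1,\ldots,n$. In the next
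two formulas $i$ ranges over $\{1,\ldots,n\}$. We have
\[
\prod_{i\neq j}|i^2-j^2|=\frac{(n+j)!\,(n-j)!}{2j^2}.
\]
Put $r_j=(n!)^2/\big((n+j)!\,(n-j)!\big)$. Lemma~\ref{lem:far}, with $k=1$ and
$p(\lambda)=\prod_{i\neq j}(\lambda-\lambda_i)$, and Wallis' product give
\begin{equation}
\label{eq:wallis}
|\gamma_j|=\prod_{i\neq j}\frac{\lambda_i}{|\lambda_i-\lambda_j|}
=2\,\frac{4j^2}{\lambda_j}\,r_j\prod_{i}\Big(1-\frac1{4i^2}\Big)
\geq\frac4\pi\,\frac{4j^2}{\lambda_j}\,r_j .
\end{equation}

Write $\xi_j=\sqrt{\lambda_j}/(2n)=\sin\beta_j$ with $0<\beta_j<\pi/2$. We
apply Lemma~\ref{lem:load}(i) to $p(\lambda)=T_4(1-\lambda/(2n^2))$, where
$T_4$ is the Chebyshev polynomial of degree four. As
$p(\lambda_j)=\cos8\beta_j$, we get $\sum_{j\geq1}b_j\sin^28\beta_j\leq4/(n+4)$.
Together with \eqref{eq:gamma} and the Cauchy--Schwarz inequality, this yields
\[
\Big(\sum_{j=1}^n|\gamma_j|\,|\sin8\beta_j|\Big)^2\leq\frac{4(4n-2)}{n+4}.
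\]
In view of \eqref{eq:wallis},
\begin{equation}
\label{eq:upper}
W^2\leq\pi^2\,\frac{n-1/2}{n+4},\qquad\mbox{where}\quad
W:=\sum_{j=1}^nr_j\,\frac{4j^2}{\lambda_j}\,|\sin8\beta_j| .
\end{equation}

We now bound $W$ from below. For $0\leq\xi<1$ one has
$\sin(8\arcsin\xi)=\sum_{i\geq0}a_i\xi^{2i+1}$, with
\[
a_0=8,\qquad a_{i+1}=\frac{(2i+1)^2-64}{(2i+2)(2i+3)}\,a_i .
\]
All $a_i$ with $i\geq4$ are positive. Hence
$\sin8\beta_j\geq\xi_j\Pi(\xi_j^2)$, where
\[
\Pi(u)=8-84u+231u^2-\tfrac{429}{2}u^3 .
\]
The polynomial $\Pi$ is decreasing, because $\Pi'(0)<0$ and $\Pi'$ has
negative discriminant. Also $\xi_j\leq j/n\leq(4j^2/\lambda_j)\xi_j$.
Therefore
\[
\frac{4j^2}{\lambda_j}\,|\sin8\beta_j|\geq\frac jn\,\Pi\Big(\frac{j^2}{n^2}\Big),
\]
the inequality being trivial when its right side is negative.

The sums $M_i(n)=\sum_{j=1}^nj^{2i+1}r_j$ are classical (see \cite{Tue}). The
identity $2jr_j=(n-j+1)r_{j-1}-(n-j)r_j$ telescopes to $M_0=n/2$. Since
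$(1-j^2/n^2)r_j$ is the number $r_j$ for $n-1$ in place of $n$, we have
$M_{i+1}(n)=n^2\big(M_i(n)-M_i(n-1)\big)$. Thus
\[
M_1=\frac{n^2}{2},\qquad M_2=\frac{n^2(2n-1)}{2},\qquad
M_3=\frac{n^2(6n^2-8n+3)}{2}.
\]
It follows that
\begin{align*}
W&\geq4-\frac{42}{n}+\frac{231(2n-1)}{2n^3}-\frac{429(6n^2-8n+3)}{4n^5}\\
&\geq4-\frac{42}{n}+\frac{231}{n^2}-\frac{759}{n^3}=:W_0(n).
\end{align*}
At $n=35$ we have $W_0>2.97$, so $W_0^2>8.82$, whereas
$\pi^2\cdot34.5/39<8.74$. For real $n\geq35$ we have $W_0'(n)\geq28/n^2$ and
$0<W_0(n)\leq4$. So the logarithmic derivative of $W_0^2$ is at least
$14/n^2$, while that of $(n-1/2)/(n+4)$ is at most $4.5/n^2$. Hence
\eqref{eq:upper} fails for every $n\geq35$. \qed

\medskip\noindent\emph{Proof of (ii).}
Suppose that for infinitely many $n$ there is a solution with even harmonics
and $N:=\alpha_n/2\leq1.0005\,n$. All limits below are taken along these $n$.
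Take the numbers $\gamma_j$ of Lemma~\ref{lem:far} with
$k=\lceil n/1000\rceil$, so that $\sum_{j\geq1}\gamma_j^2/b_j\leq4000$. Put
$d=n-k$ and
\[
h(t)=\sum_{j=0}^n\gamma_j\cos\alpha_jt,\qquad
g(t)=h''(t)+h(t)=-\sum_{j=1}^n\gamma_j\lambda_j\cos\alpha_jt .
\]
Lemma~\ref{lem:far} gives $h(0)=0$ and $g^{(2i)}(0)=0$ for $i<d$. As
$\alpha_1,\ldots,\alpha_n$ are even, $g(t)=G(\sin^2t)$ for a polynomial $G$ of
degree at most $N$ with a zero of order at least $d$ at the origin. By the
Cauchy--Schwarz inequality, $|g|\leq\lambda_n\sqrt{4000}=O(n^2)$.

Let $\delta=1/18$, $t_0=\pi/2-\delta$ and $t_1=\pi/2-0.055>t_0$. Since
$\sin t_1<0.99849$ and $d\geq0.999\,n-1$, we have
\[
d/\sin t_1-N\geq10^{-5}n-2 .
\]
By Lemma~\ref{lem:lorentz}, $g\to0$ uniformly on $[0,t_0]$. The same then
holds for $h(t)=\int_0^t\sin(t-t')g(t')\,dt'$. Define
\[
\varphi(\alpha)=\frac{\sin\alpha t_0}{\alpha}+\delta\cos\alpha t_0 .
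\]
Then $\sum_{j=0}^n\gamma_j\varphi(\alpha_j)=\int_0^{t_0}h(t)\,dt+\delta h(t_0)$
tends to zero. The term $j=0$ equals $\cos\delta+\delta\sin\delta\geq1$.
Another use of the Cauchy--Schwarz inequality gives
\begin{equation}
\label{eq:spike}
1-o(1)\leq\Big(\sum_{j=1}^n\gamma_j\varphi(\alpha_j)\Big)^2
\leq4000\sum_{j=1}^nb_j\varphi(\alpha_j)^2 .
\end{equation}

Fix $j\geq1$ and put $\xi=\alpha_j\delta$ and $X=\xi^2\geq4\delta^2$. Since
$\alpha_j$ is even,
\[
\frac{\varphi(\alpha_j)^2}{\delta^2}
=\Big(\cos\xi-\frac{\sin\xi}{\xi}\Big)^2
\leq\min\Big\{\frac{X^2}{9},\,1+\frac1X\Big\}.
\]
The first bound follows from $\sin\xi-\xi\cos\xi=\int_0^\xi u\sin u\,du$, and
the second from the Cauchy--Schwarz inequality. With $s=4/\delta^2$ we have
$(\lambda_j+s)/\lambda_j=1+4/(X-\delta^2)$. The product of this factor with
$X^2/9$ increases on $[4\delta^2,3.4]$, and its product with $1+1/X$ decreases
on $[3.4,\infty)$. Both products are less than $2.85$ at $X=3.4$. Hence
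\[
\varphi(\alpha_j)^2\leq2.85\,\delta^2\,\frac{\lambda_j}{\lambda_j+s}.
\]
By Lemma~\ref{lem:load}(ii) and $\sqrt{\lambda_n}\leq2.001\,n$, the right side
of \eqref{eq:spike} is at most
\[
4000\cdot2.85\,\delta^2\cdot1.0005\cdot\frac\delta2=\frac{5702.85}{5832}<0.98 .
\]
This contradicts \eqref{eq:spike} for large $n$. \qed

\subsection{Perturbation of the uniform ladder}
\label{sec:pert}

In this section $n\geq2$ and $\tau=1-1/n$. For $0<\theta<\pi$ we write
\[
\lambda=2-2\cos\theta,\qquad z=e^{\jmath\theta},\qquad
\eta=\tan(\theta/2),\qquad z^n(z-\tau)=w\,e^{\jmath\Theta},
\]
where $w=|z-\tau|$ and $\Theta=\Theta(\theta)$ is continuous on $[0,\pi]$ with
$\Theta(0)=0$. The diagonal of $B-\lambda I$ is
$(2\cos\theta,\ldots,2\cos\theta,2\cos\theta-\tau)$. By the three-term
recurrence, a principal block on $i\geq0$ consecutive indices has determinant
\begin{equation}
\label{eq:blocks}
\frac{\sin(i+1)\theta}{\sin\theta}\quad\mbox{if it avoids the index $n$,}
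\qquad
\frac{\im\big(z^i(z-\tau)\big)}{\sin\theta}\quad\mbox{if it is trailing.}
\end{equation}

\begin{lemma}
\label{lem:B}
One has $\mu_j=2-2\cos\theta_j$, where
$0=\theta_0<\theta_1<\cdots<\theta_n<\pi$ and
$\theta_j-\theta_{j-1}\geq\pi/(2n)$. Moreover
$|\sin\Theta(\theta)|\leq2n|\theta-\theta_j|$ for all $\theta$ and $j$.
\end{lemma}

\begin{proof}
By \eqref{eq:blocks}, $\det(B-\lambda I)=w\sin\Theta/\sin\theta$. The
derivative $\Theta'=n+\re\big(z/(z-\tau)\big)$ lies in $[n,2n]$, and
$\Theta(\pi)=(n+1)\pi$. Define $\theta_j$ by $\Theta(\theta_j)=j\pi$. All the
claims follow.
\end{proof}

Take $A$ and $\alpha_j$ as in Theorem~\ref{th:yes}. Define $\varepsilon_j$ by
$1+\varepsilon_j=A^2\mu_j/(\alpha_j^2-1)$, and put
\[
P_x(\lambda)=\det\big(B-\lambda(I+\diag(x))\big),\qquad
P_*(\lambda)=\prod_{j=1}^n\big(\mu_j-\lambda(1+\varepsilon_j)\big).
\]
Our goal is to solve $P_x=P_*$. Write $P_x=P_0+\mathcal Jx+\mathcal R(x)$,
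where $\mathcal Jx$ is the part linear in $x$. The polynomials $\mathcal Jx$,
$\mathcal R(x)$ and $P_*-P_0$ belong to the $n$-dimensional space $\mathcal P$
of real polynomials of degree at most $n$ that vanish at $0$. For
$Q\in\mathcal P$ define
\[
\widehat Q(\theta)=\frac{1+\cos\theta}{w}\,Q(\lambda),\qquad
\|Q\|_*^2=\frac1{n+1}\sum_{l=1}^{n+1}\widehat Q(\psi_l)^2,\qquad
\psi_l=\frac{(l-\frac12)\pi}{n+1}.
\]
We call the $\psi_l$ the \emph{nodes}. They are symmetric under
$\theta\mapsto\pi-\theta$. At every node,
\begin{equation}
\label{eq:nodes}
\sin\theta\geq\frac1{n+1},\qquad \theta\geq\frac1n,\qquad
\eta\leq\frac{2}{\pi-\theta}\leq2n .
\end{equation}
From $\sum_{l\geq1}(l-\frac12)^{-2}=\pi^2/2$ and
$\sum_{l\geq1}(l-\frac12)^{-4/3}\leq2^{4/3}+4$ we also get
\begin{equation}
\label{eq:means}
\frac1{n+1}\sum_{l=1}^{n+1}\tan^2\frac{\psi_l}{2}\leq3n,\qquad
\frac1{n+1}\sum_{l=1}^{n+1}\psi_l^{-4/3}\leq2n^{1/3}.
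\end{equation}

\begin{lemma}
\label{lem:est}
Let $\rho=n^{-3/2}/100$.
\begin{enumerate}
\item[(i)] $\|x\|\leq\sqrt{40}\,\|\mathcal Jx\|_*$ for all $x$. In particular
$\mathcal J:\RR^n\to\mathcal P$ is invertible.
\item[(ii)] $\|\mathcal R(x)-\mathcal R(x')\|_*\leq0.072\,\|x-x'\|$ whenever
$\|x\|,\|x'\|\leq\rho$.
\item[(iii)] $\|P_*-P_0\|_*\leq300\,n^{3/2}/A$.
\end{enumerate}
\end{lemma}

\begin{proof}
The coefficient of $x_S$ in $P_x$ is the product $Q_S$ of $(-\lambda)^{|S|}$
and the principal minor of $B-\lambda I$ on the complement of $S$. This minor
is a product of $|S|+1$ determinants \eqref{eq:blocks}, the last of which is
trailing.

(i) Since $\lambda/(2\sin^2\theta)=1/(1+\cos\theta)$, we have
\[
\mathcal Jx=-\frac{\lambda}{\sin^2\theta}\sum_{k=1}^nx_k\sin(k\theta)\,
\im\big(z^{n-k}(z-\tau)\big)
=-\frac{\re\big((z-\tau)Y(z)\big)}{1+\cos\theta},
\]
where $Y(z)=z^n\sum_kx_k(z^{-2k}-1)$. Replacing $\theta$ by $\pi-\theta$
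replaces $z$ by $-\bar z$, and $Y(-\bar z)=(-1)^n\overline{Y(z)}$. Therefore
\[
|\widehat{\mathcal Jx}(\theta)|=\Big|\re\frac{(z-\tau)Y(z)}{|z-\tau|}\Big|,
\qquad
|\widehat{\mathcal Jx}(\pi-\theta)|=\Big|\re\frac{(z+\tau)Y(z)}{|z+\tau|}\Big| .
\]
Let $\beta$ be the angle between $z-\tau$ and $z+\tau$. We have
$(z-\tau)(\bar z+\tau)=1-\tau^2+2\jmath\tau\sin\theta$. At a node,
\eqref{eq:nodes} gives
\[
0<\cot\beta=\frac{1-\tau^2}{2\tau\sin\theta}\leq\frac{n+1}{n-1}\leq3,
\]
so that $\cos\beta\leq3/\sqrt{10}<0.95$. It follows that
\[
\widehat{\mathcal Jx}(\theta)^2+\widehat{\mathcal Jx}(\pi-\theta)^2
\geq(1-\cos\beta)|Y(z)|^2\geq|Y(z)|^2/20 .
\]
We average this over the nodes. The left side gives $2\|\mathcal Jx\|_*^2$.
The points $z^{-2}$ are $n+1$ equally spaced points of the unit circle, so by
Parseval's identity the mean of $|Y|^2$ is $\|x\|^2+(\sum_kx_k)^2$. This
proves (i).

(ii) Since $\lambda/\sin\theta=2\eta$ and
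$(1+\cos\theta)/\sin\theta=1/\eta$, formula \eqref{eq:blocks} gives
$|\widehat{Q_S}|\leq(2\eta)^{|S|}/\eta$. On the segment from $x$ to $x'$ the
$1$-norm is at most $\rho_1=1/(100n)$. Differentiating along it, we obtain
\[
\sum_{|S|=r}|x_S-x'_S|\leq\|x-x'\|_1\,\frac{\rho_1^{r-1}}{(r-1)!}.
\]
At a node $2\eta\rho_1\leq0.04$, and $e^u-1\leq1.03\,u$ for
$0\leq u\leq0.04$. Summing over $r\geq2$ gives
\[
|\widehat{\mathcal R(x)}-\widehat{\mathcal R(x')}|
\leq2(e^{2\eta\rho_1}-1)\|x-x'\|_1
\leq\frac{0.0412\,\eta}{\sqrt n}\,\|x-x'\| .
\]
The claim follows from \eqref{eq:means} and $0.0412\sqrt3<0.072$.

(iii) Put $A_j=A\sqrt{\mu_j}$. By Lemma~\ref{lem:B},
$A_j\geq2A\theta_j/\pi\geq A/n\geq10^6$. Since
$|\alpha_j^2-1-A_j^2|\leq2A_j$,
\begin{equation}
\label{eq:eps}
|\varepsilon_j|\leq\frac2{A_j-2}\leq\frac4{A\theta_j}.
\end{equation}
For $\theta\notin\{\theta_1,\ldots,\theta_n\}$, expanding the product $P_*$
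gives
\[
\widehat{P_*-P_0}=\frac{\sin\Theta}{\eta}\sum_{S\neq\emptyset}\ \prod_{j\in S}
\frac{-\lambda\varepsilon_j}{\mu_j-\lambda}.
\]
By concavity in $\theta_j\in[0,\pi]$, the number $\sin\frac{\theta+\theta_j}2$
is at least the smaller of $\sin\frac\theta2$ and $\cos\frac\theta2$, and so
at least their product. Hence
\[
\frac{\lambda}{|\mu_j-\lambda|}
=\frac{\sin^2\frac\theta2}
{\sin\frac{\theta+\theta_j}2\,\big|\sin\frac{\theta-\theta_j}2\big|}
\leq\frac{\pi\eta}{|\theta-\theta_j|}.
\]
Let $d_j=\max\{|\theta-\theta_j|,\pi/(4n)\}$. By Lemma~\ref{lem:B}, at most
one $j$ has $|\theta-\theta_j|<d_j$, and for that $j$ we have
$|\sin\Theta|/|\theta-\theta_j|\leq2n=\pi/(2d_j)$. Consequently
\begin{equation}
\label{eq:target}
|\widehat{P_*-P_0}|\leq\frac\pi2\,\frac{e^{\eta E}-1}{\eta},\qquad
E:=\pi\sum_{j=1}^n\frac{|\varepsilon_j|}{d_j}.
\end{equation}
By continuity this also holds at the points $\theta_j$.

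From $\theta\leq\theta_j+d_j$ we get
$\theta^{2/3}\leq\theta_j^{2/3}+d_j^{2/3}$. With the weighted inequality of
arithmetic and geometric means, this gives
\[
\frac{\theta^{2/3}}{\theta_jd_j}
\leq\theta_j^{-1/3}d_j^{-1}+\theta_j^{-1}d_j^{-1/3}
\leq\theta_j^{-4/3}+d_j^{-4/3}.
\]
In units of $\pi/(2n)$, the $\theta_j$ are at least $1,2,\ldots$, and on each
side of $\theta$ the $d_j$ are at least $\frac12,1,2,\ldots$. Since
$\sum_{i\geq1}i^{-4/3}\leq4$,
\[
\sum_{j=1}^n\big(\theta_j^{-4/3}+d_j^{-4/3}\big)
\leq\big(4+2(2^{4/3}+4)\big)\Big(\frac{2n}{\pi}\Big)^{4/3}\leq10\,n^{4/3}.
\]
Together with \eqref{eq:eps}, this shows that
$E\leq126\,n^{4/3}\theta^{-2/3}/A$. At a node, \eqref{eq:nodes} gives
$\eta E\leq252\,n^3/A\leq0.04$, so \eqref{eq:target} yields
$|\widehat{P_*-P_0}|\leq204\,n^{4/3}\theta^{-2/3}/A$. The claim follows from
\eqref{eq:means} and $204\sqrt2<300$.
\end{proof}

\subsection{Proof of Theorem~\ref{th:yes}}
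\label{sec:pf3}

For $n=1$ we have $B=2$, and we take $f_1=(\alpha_1^2-1)/2$. Then
$x_1=2A^2/(\alpha_1^2-1)-1$ satisfies $|x_1|\leq2/(\sqrt2A-2)<1/100$.

For $n\geq2$, consider the iteration
\begin{equation}
\label{eq:iter}
x^{(0)}=0,\qquad x^{(i+1)}=\Phi(x^{(i)}),\qquad
\Phi(x):=\mathcal J^{-1}\big(P_*-P_0-\mathcal R(x)\big).
\end{equation}
By Lemma~\ref{lem:est}, the map $\Phi$ has Lipschitz constant at most
$0.072\sqrt{40}<1/2$ on the ball $\|x\|\leq\rho$, and
\[
\|\Phi(0)\|\leq300\sqrt{40}\,n^{3/2}/A\leq\rho/2 .
\]
So $\Phi$ is a contraction of this ball into itself, and \eqref{eq:iter}
converges to a point $x$ of the ball with $P_x=P_*$. The matrix
$F=A^2(I+\diag(x))^{-1}$ is positive and diagonal, and
\[
\det(BF-sI)=P_x(s/A^2)\det F=P_*(s/A^2)\det F .
\]
The roots of this polynomial are $A^2\mu_j/(1+\varepsilon_j)=\alpha_j^2-1$.
The $\alpha_j$ are increasing, because Lemma~\ref{lem:B} and the concavity of
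$\theta\mapsto2\sin(\theta/2)$ give
\[
A\sqrt{\mu_{j}}-A\sqrt{\mu_{j-1}}\geq2A\Big(1-\cos\frac{\pi}{4n}\Big)>2 .
\]
This proves \eqref{eq:assign}. The last assertion of the theorem follows from
Theorem~\ref{th:char} with $m=1$. \qed

\section{Conclusion and perspectives}
\label{sec:concl}

For the lossless Marx ladder, assigning even harmonics is equivalent to
complete energy transfer in the shortest time, and such an assignment exists
for every number of stages. The standard harmonics $2,4,\ldots,2n$, however,
are infeasible from $35$ stages on. For these $n$ none of the $n!$ complex
solutions of the polynomial system of \cite{GHJZ} is real, so a design
algorithm has to choose the harmonics as well as the capacitors.

Two questions are left open. The first is the exact number of stages at which
the standard harmonics become infeasible: our argument does not decide the
cases $7\leq n\leq34$. The second is the growth of the least top harmonic
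$\alpha^*(n)$ of Remark~\ref{rem:top}, for which we have a linear lower bound
and only a cubic upper bound. The parasitic capacitors of
Theorem~\ref{th:yes} are far too small for a physical device, so a
construction with $\alpha_n=O(n)$ would also be of practical interest.

\end{document}
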